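# The smallest marginals that preserve a causal relationship

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Partial Ancestral Graph (PAG) entails positive causal relationships (X is an ancestor of Y) and negative ones (X is not an ancestor of Y). Either kind can become ambiguous when variables are marginalized out. We ask how many variables a marginal must keep in order to retain a given relationship. Suppose that the $n$ variables follow a DAG of in-degree at most $d\ge2$, and that the learner allows for latent confounders. We show that every negative relationship is retained by a marginal of at most $2d+4$ variables, and that this bound is attained. No bound in terms of $d$ exists for positive relationships. For fixed $d$, their worst case is $\Theta(\log n/\log\log n)$ variables, with leading constant between $d$ and $2d$. Random marginals show the same asymmetry: a negative relationship is retained with probability bounded away from zero, while for a positive one the worst-case probability is $n^{-\Theta(1/\log\log n)}$ when $d\ge3$.

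## 1 INTRODUCTION

Maximal Ancestral Graphs (MAGs) [12] describe what remains of a causal model when some of its variables are hidden. Conditional independencies determine a MAG up to Markov equivalence, and the FCI algorithm summarizes the equivalence class in a PAG $\mathcal P$ [15]. Roumpelaki et al. [13] study the set $An_{\mathcal P}$ of pairs $(X,Y)$ such that $X$ is an ancestor of $Y$ in every member of the class, and the set $NAn_{\mathcal P}$ of pairs for which this holds in no member. They observe that both sets can shrink under marginalization, and they rank relationships by how often they appear in random marginals.

We ask how far one can marginalize before a given relationship is necessarily lost. Its **cost** is the size of the smallest marginal that retains it. This is the number of variables that a single observational study must measure to establish the relationship from independencies. FCI may reach its conclusion through a chain of orientations that spans the whole graph, so the obvious bound is the total number of variables $n$.

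Write $\ell(n)=\log n/\log\log n$. For DAGs of fixed maximum in-degree $d\ge2$, we prove the following.

| | Negative relationships | Positive relationships |
|---|---|---|
| Largest cost | exactly $2d+4$ | between $(d-o(1))\ell(n)$ and $(2d+o(1))\ell(n)$ |
| Smallest probability of retention, when each other variable is kept with fixed probability $p\in(0,1)$ | exactly $p^{2d+2}$ | $e^{-\Theta(\ell(n))}$, for $d\ge3$ |

Section 2 collects the known results that we use. Section 3 proves the bounds on cost. Section 4 reviews related work and treats random marginals. Section 5 discusses what remains open.

## 2 PRELIMINARIES

Throughout, $\mathcal G$ is a DAG on $n$ variables $\mathbf V$, with at most $d\ge2$ parents per variable, and $\mathcal P$ is its PAG. We assume an independence oracle faithful to $\mathcal G$ and no selection bias, so MAGs have only directed and bi-directed edges.

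We write $pa(X)$ for the parents of $X$, and $an(X)$ for its ancestors, including $X$. The notation $X\dashrightarrow Y$ means that $X$ is a proper ancestor of $Y$, and $X\dashrightarrow\{A,B\}$ means that it is a proper ancestor of at least one of $A,B$. A separator is **minimal** if no proper subset of it separates the same pair. We use four groups of known facts.

**(F1) Marginals** [8, 12]. The marginal of a MAG on a set $\mathbf S$ is a MAG with the same separations and ancestral relationships within $\mathbf S$. We write $\mathcal M_{\mathbf S}$ for the marginal of $\mathcal G$. A set $\mathbf Z$ d-separates $A$ and $B$ in $\mathcal G$ iff it separates them in the moral graph of $an(\{A,B\}\cup\mathbf Z)$. If $A,B\in\mathbf S$ and $A\dashrightarrow B$, then $A\to B$ is in $\mathcal M_{\mathbf S}$ iff the moral graph of $an(B)$ joins them by a path with no interior vertex in $\mathbf S$.

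**(F2) Separators** [4, Lemma 2]. The following hold in any MAG.

- (a) If $V$ lies in a minimal separator of $A$ and $B$, then $V\dashrightarrow\{A,B\}$.
- (b) If $\mathbf Z$ separates $A$ and $B$ but $\mathbf Z\cup\{V\}$ does not, then $V\notin an(\{A,B\}\cup\mathbf Z)$.

**(F3) Equivalent DAGs** [1, 3, 8]. Two DAGs are equivalent iff they have the same adjacencies and unshielded colliders. Equivalent DAGs have the same maximum in-degree.

An edge of $\mathcal G$ is **compelled** if it has the same direction in all equivalent DAGs. The other edges partition $\mathbf V$ into connected **components**, each inducing a chordal graph. Components can be ordered so that compelled edges go from earlier to later ones. All vertices of a component have the same compelled parents.

A vertex order is **perfect** if the earlier neighbors of each vertex form a clique. The DAGs equivalent to $\mathcal G$ are exactly those obtained by orienting each component along a perfect order. A chordal graph has a perfect order starting with any given clique, and its minimal vertex separators are cliques.

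**(F4) Changing a mark** [16, Lemma 1]. Replacing $Z\to B$ by $Z\leftrightarrow B$ in a MAG gives an equivalent MAG if:

- (t1) there is no other directed path from $Z$ to $B$;
- (t2) $A\to Z$ implies $A\to B$, and $A\leftrightarrow Z$ implies $A\to B$ or $A\leftrightarrow B$;
- (t3) there is no path $\langle A,Q_1,\dots,Q_k,Z,B\rangle$, $k\ge1$, with $A$ not adjacent to $B$ and every $Q_i$ a collider and a parent of $B$.

## 3 THE COST OF A CAUSAL RELATIONSHIP

A set $\mathbf S$ **shows** a statement about ancestry among its members if the statement holds in every MAG equivalent to $\mathcal M_{\mathbf S}$. The cost of the statement is the least size of such a set. By (F1), a superset of $\mathbf S$ shows whatever $\mathbf S$ shows. A deduction therefore costs at most the sum of the costs of its premises.

Our first lemma constructs equivalent MAGs in which ancestral relationships fail.

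**Lemma 3.1** *Let $\mathcal H$ be a topologically ordered DAG and $\mathbf K$ a set of vertices. Suppose that*

1. *$pa(Z)\subseteq pa(B)$ for every edge $Z\to B$ leaving $\mathbf K$, and*
2. *$pa(B)\cup\{B\}\subseteq pa(B')$ for any two heads $B<B'$ of such edges.*

*Then making all these edges bi-directed gives an equivalent MAG, in which no directed edge leaves $\mathbf K$.*

**Proof** As in [3, 16], change the edges by increasing head, and for each head by decreasing tail. We check (F4) when $Z\to B$ is reached. Parent sets refer to $\mathcal H$.

Any other directed path from $Z$ to $B$ would leave $\mathbf K$ by an edge that has already been changed. This gives (t1).

If $A\to Z$, then $A\to B$ by condition 1, and this edge is unchanged because $A<Z$. If $A\leftrightarrow Z$, then $A$ is an earlier head, so $A\to B$ by condition 2, and this edge is never changed. This gives (t2).

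Consider a path as in (t3). By (t1) it contains $Q_k\leftrightarrow Z$, so $Q_1$ is an end of a changed edge. Thus $A$ is an end of a changed edge or a parent of such an end. By conditions 1 and 2, all such vertices lie in $pa(B)\cup\{B\}$. So $A$ is adjacent to $B$, a contradiction. ■

### 3.1 Negative relationships

**Theorem 3.2** *If $X$ is not an ancestor of $Y$ in any DAG equivalent to $\mathcal G$, then $X\notin an(Y)$ costs at most $2d+4$. In particular, this holds for every $(X,Y)\in NAn_{\mathcal P}$.*

**Proof** By (F3) we may assume that $X$ is first in its component, so all edges into $X$ are compelled. Put $\mathbf B=pa(X)$. It suffices to find at most $2d+3$ variables, including $X$ and $\mathbf B$, that show $X\notin an(\mathbf B)$. Indeed, add $Y$. Either $Y\in\mathbf B$, or $\mathbf B$ separates $X$ from $Y$ and so meets every directed path between them. We may assume $\mathbf B\neq\emptyset$.

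Fix a topological order and put $u_0=X$. As long as $u_i$ has a parent, and its last parent is adjacent to all its other parents, let $u_{i+1}$ be that last parent. Suppose the sequence stops at $u_m$. Induction on $j$ gives

$$pa(u_i)\subseteq\{u_{i+1},\dots,u_j\}\cup pa(u_j)\qquad(i<j\le m).\tag{1}$$

Suppose $m=0$. The last parent $V$ of $X$ is not adjacent to some $U\in\mathbf B$. The set $(\mathbf B\cup pa(V))\setminus\{U,V\}$ separates $U$ and $V$, and adding $X$ connects them. By (F2b), at most $2d+1$ variables show $X\notin an(\mathbf B)$.

Now let $m\ge1$. We claim that every $u_j$ with $j\ge1$ has a parent outside $\mathbf B$. Otherwise, by (1), the vertices of $\mathbf F=\{u_0,\dots,u_j\}$ all have the same parents outside $\mathbf F$, namely $pa(u_j)$. Also by (1), the subgraph on $\mathbf F$ has no unshielded collider, so it is chordal. Reorient it along a perfect order starting at $X$. No unshielded collider changes, and no cycle arises, since $pa(u_j)$ precedes $\mathbf F$. This reverses the compelled edge $u_1\to X$, a contradiction.

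Following parents outside $\mathbf B$ backwards from $u_1$, we obtain a directed path $\pi$ from some $A\in pa(u_m)$ to $u_1$. Its vertices after $A$ are among the $u_i$, and it meets $\mathbf B$ only at $u_1$.

In the moral graph of $an(X)$, every $B\in\mathbf B$ has a neighbor on $\pi$ other than $u_1$:

- If $B=u_1$, take its predecessor on $\pi$.
- If $B=u_j$ with $j>1$, some edge of $\pi$ jumps over $u_j$ in the order, and its tail is a parent of $u_j$ by (1).
- Otherwise $B\in pa(u_m)$, and $B$ is joined to $A$.

Hence $\mathbf B$ is a minimal separator of $A$ and $X$.

Since $u_m$ has parents, its last parent $V$ is not adjacent to some other parent $U$. If $A\notin\{V\}\cup pa(V)$, choose $U=A$. The set $pa(V)$ separates $U$ and $V$, and adding $X$ connects them. By (F2b), $\{U,V,X\}\cup pa(V)$ shows $X\notin an(A)$.

Add $\mathbf B$, for a total of at most $2d+3$ variables. By (F2a), these show $B\dashrightarrow\{A,X\}$ for each $B\in\mathbf B$. Then $X\dashrightarrow B$ would give either $X\dashrightarrow A$ or a cycle. ■

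**Proposition 3.3** *For all $d\ge2$ and $n\ge2d+4$, some negative relationship costs exactly $2d+4$.*

**Proof** Take complete DAGs on $W_1,\dots,W_d$ and on $B_1,\dots,B_d$, in these orders. Add the edges $W_i\to U$, $W_i\to V$, $U\to B_i$, $B_i\to X$ and $B_i\to Y$ for all $i$, and the edge $V\to B_1$. Here and in later examples we pad with isolated vertices, which do not affect what a set shows.

The $W_i$ separate $U$ from $V$, and (F2b) gives $X\notin an(U)$. The $B_i$ form a minimal separator of $U$ and $X$, and they separate $X$ from $Y$. As in the last proof, $(X,Y)\in NAn_{\mathcal P}$. We check that no variable can be dropped.

Dropping some $B_i$ creates the single bi-directed edge $X\leftrightarrow Y$, whose ends have the same parents. By Lemma 3.1 with $\mathbf K=\{X\}$, the marginal is equivalent to the DAG with $X\to Y$ instead.

Dropping some $W_i$ creates $U\leftrightarrow V$. This can likewise be replaced by $V\to U$, using $\mathbf K=\{V,B_1,\dots,B_d,X,Y\}$. The result is a connected DAG without unshielded colliders. Dropping $U$ or $V$ gives such a DAG directly. Any such DAG is equivalent to one whose only source is $X$, and there $X\dashrightarrow Y$. ■

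### 3.2 Positive relationships: the upper bound

**Lemma 3.4** *Each of the following conclusions costs $O(d)$.*

- *(a) If $\langle A,V,B\rangle$ is an unshielded non-collider, then $V\dashrightarrow\{A,B\}$. When $B\notin an(A)$, this is shown by $\{A,B\}\cup pa(B)$.*
- *(b) If $A\to V$ is compelled, $V\to B$, and $A,B$ are non-adjacent, then $V\dashrightarrow B$.*
- *(c) If $A\to B$ and $V\to B$ are compelled, $B\to B'\leftarrow V$, and $A,B'$ are non-adjacent, then $V\dashrightarrow B'$.*
- *(d) Let $\langle B,W_1,\dots,W_k,B'\rangle$ be a walk with all $W_i$ in one component, whose consecutive triples are all unshielded non-colliders. Then $W_j\dashrightarrow\{B,B'\}$ for any given $j$. Here $B=B'$ is allowed.*

**Proof** For (a), apply (F2a) to a minimal separator inside $pa(B)$. Part (b) follows from (a) and Theorem 3.2.

For (c), take $\{A,B'\}\cup pa(B')$ together with sets showing $B\notin an(A)$ and $B\notin an(V)$. In any MAG equivalent to this marginal, $\langle A,B,V\rangle$ is a collider. The separator $pa(B')$ of $A$ and $B'$ contains $B$ and $V$. It blocks $\langle A,B,B'\rangle$, so $B\to B'$. It also blocks $\langle A,B,V,B'\rangle$, so $V\to B$ or $V\to B'$.

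For (d), call the component $\mathbf C$. The sequence $W_1,\dots,W_k$ is a chordless path, since otherwise a shortest chord would close a chordless cycle of length at least four.

Let $1<i<k$. The vertices of $\mathbf C$ off the path, together with $W_i$, contain a minimal vertex separator $\mathbf Q$ of $W_1$ and $W_k$ in $\mathbf C$. As $\mathbf Q$ is a clique, its union with the compelled parents of $\mathbf C$ has at most $d+1$ elements. This union separates $W_1$ and $W_k$ in the moral graph of $an(\mathbf C)$. Any d-separator inside it contains $W_i$, because the path has no colliders. So $W_i\dashrightarrow\{W_1,W_k\}$ costs $O(d)$.

Combine this with (a) at $W_1$ and $W_k$. At cost $O(d)$, each of $W_1,W_2,W_j,W_{k-1},W_k$ that exists is a proper ancestor of another of them, or of $B$ or $B'$. Acyclicity gives the conclusion. ■

Fix a target $Y$ and an absolute constant $c_0$ such that any two conclusions of Lemma 3.4 together cost at most $c_0d$. A vertex is **anchored** if it has a directed path to $Y$, possibly trivial, such that $U\dashrightarrow V$ costs at most $c_0d$ for each edge $U\to V$ of the path. Such edges are compelled.

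The next lemma is a quantitative relative of the two-path criterion in [13, Theorem 3.1]. We do not use that theorem, since its completeness proof has a gap [11]. The set $\mathbf N$ below adapts the critical set used in [6].

**Lemma 3.5** *If $(X,Y)\in An_{\mathcal P}$, then either $X$ is anchored, or $X\dashrightarrow\{B,B'\}$ costs $O(d)$ for some anchored $B,B'$.*

**Proof** Suppose $X$ is not anchored. Call a path potentially directed (p.d.) if it traverses no compelled edge backwards. Let $\mathbf N$ be the set of second vertices of chordless p.d. paths from $X$ to anchored vertices.

On such a path, every edge after a compelled edge is compelled, by (F3). By Lemma 3.4(b), the head of the first compelled edge is anchored. We can therefore truncate the path so that only its last vertex may lie outside the component of $X$. In particular, the members of $\mathbf N$ outside that component are anchored compelled children of $X$.

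If two members of $\mathbf N$ are non-adjacent, join their truncated paths at $X$ and apply Lemma 3.4(d). So assume that $\mathbf N$ is a clique. We will contradict $(X,Y)\in An_{\mathcal P}$.

Let $\mathbf K$ consist of $X$ and the vertices reachable from it by p.d. paths avoiding $\mathbf N$. A shortest such path is chordless, so $\mathbf K$ has no anchored vertex. In particular $Y\notin\mathbf K$. For a component $\mathbf C$, put $\mathbf K_{\mathbf C}=\mathbf K\cap\mathbf C$. Let $\mathbf N_{\mathbf C}$ consist of the members of $\mathbf N$ that lie in $\mathbf C$ or are compelled children of a vertex of $\mathbf K_{\mathbf C}$.

We claim that the skeleton on $\mathbf K_{\mathbf C}\cup\mathbf N_{\mathbf C}$ is chordal. A chordless cycle of length at least four meets the clique $\mathbf N$ in at most two vertices, which are consecutive. At least one of them lies outside $\mathbf C$, and any that does is anchored.

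- If only one vertex $B$ lies outside, the cycle is $\langle B,W_1,\dots,W_k,B\rangle$. By Lemma 3.4(d), $W_1$ and $W_k$ are anchored. They are non-adjacent, so one of them lies in $\mathbf K$.
- If two vertices $B\to B'$ lie outside, the rest of the cycle is $\langle B,W_1,\dots,W_k,B'\rangle$ with all $W_i\in\mathbf K$. Lemma 3.4(d) gives $W_k\dashrightarrow\{B,B'\}$, and Lemma 3.4(b) gives $B\dashrightarrow B'$. So $W_k$ is anchored.

Both cases are impossible, which proves the claim.

Now reorient each component $\mathbf C$. First list $\mathbf C\setminus\mathbf K$ in a perfect order starting with $\mathbf N\cap\mathbf C$. Then list $\mathbf K_{\mathbf C}$ as in a perfect order of $\mathbf K_{\mathbf C}\cup\mathbf N_{\mathbf C}$ starting with $\mathbf N_{\mathbf C}$. The combined order is perfect, because every neighbor of $\mathbf K_{\mathbf C}$ in $\mathbf C\setminus\mathbf K$ lies in $\mathbf N$. We check the conditions of Lemma 3.1 in the resulting DAG.

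An edge $Z\to B$ leaving $\mathbf K$ is compelled, and its head is an anchored member of $\mathbf N$. A compelled parent of $Z$ is adjacent to $B$, since otherwise Lemma 3.4(b) would anchor $Z$. Any other parent of $Z$ is adjacent to $B$ by the second perfect order. By acyclicity, condition 1 holds.

Two heads $B<B'$ are adjacent compelled children of $X$. A compelled parent of $B$ is adjacent to $B'$, since otherwise Lemma 3.4(c) would anchor $X$. Any other parent of $B$ lies in the clique $\mathbf N$. So condition 2 holds.

Lemma 3.1 now gives an equivalent MAG in which $X\notin an(Y)$. ■

An anchoring path may be very long. The next lemma replaces it by a short path to a vertex with few children, from which $Y$ can be reached at small cost.

**Lemma 3.6** *Let $Z_0\ne Y$ be anchored. For every integer $D\ge2d$, the cost of $Z_0\dashrightarrow Y$ is at most*
$$\frac{d\log n}{\log(D/d)}+O(d^2D).$$

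**Proof** Let $Z_0\to Z_1\to\cdots\to Y$ be an anchoring path. If it has at most $d$ edges, the cost is $O(d^2)$. Otherwise, replace $\mathcal G$ by an equivalent DAG in which $\mathbf A=an(Y)$ is as small as possible. Let $\delta(v)$ be the least length of a directed path from $Z_d$ to $v$ that begins with a compelled edge.

*Step 1: if $\delta(v)$ is finite, then $Z_0\dashrightarrow v$ costs at most $d\,\delta(v)+O(d^2)$.*

Take a shortest such path $Z_d=P_0\to\cdots\to P_t=v$. It is chordless: any chord would shorten it, and a chord from $P_0$ would again be compelled.

Since $P_1$ has at most $d$ parents, there is a largest $i<d$ with $Z_i\notin pa(P_1)$. Lemma 3.4(b) applies to $Z_i\to Z_{i+1}\to P_1$, so $Z_0\dashrightarrow P_1$ costs $O(d^2)$.

Add $v$, the parents of $P_1,\dots,P_t$, and a set showing $P_1\notin an(P_0)$ from Theorem 3.2. Lemma 3.4(a) then gives $P_j\dashrightarrow P_{j+1}$ successively for $1\le j<t$.

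*Step 2: some $v\in\mathbf A$ has fewer than $D$ children in $\mathbf A$ and satisfies $\delta(v)\le1+\log n/\log(D/d)$.*

Let $\mathbf R_t=\{v\in\mathbf A:\delta(v)\le t\}$, and note that $Z_{d+1}\in\mathbf R_1$. If every member of $\mathbf R_t$ has at least $D$ children in $\mathbf A$, counting edges gives $d|\mathbf R_{t+1}|\ge D|\mathbf R_t|$. The claim follows because all these sets have at most $n$ elements.

*Step 3: there is a vertex $c$, equal to $v$ or a child of $v$, such that $c=Y$ or $c\dashrightarrow Y$ costs $O(d^2D)$.*

Assume $v\ne Y$. Let $\mathbf N$ be the set of neighbors of $v$ in the moral graph of $\mathbf A$, so $|\mathbf N|\le d+dD$.

Suppose first that $v$ has a compelled child in $\mathbf A$, and take a directed path $\pi$ from that child to $Y$. By Theorem 3.2, $O(d^2D)$ variables show $w\notin an(v)$ for every $w\in\mathbf N$ on $\pi$. Add $\mathbf N$, $v$ and $Y$.

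Let $w$ be $Y$ or a member of $\mathbf N$ on $\pi$, and suppose it is not a child of $v$. The neighbors of $v$ in the moral graph of $an(w)$ lie in $\mathbf N\setminus\{w\}$ and separate $v$ from $w$. A minimal separator among them contains an earlier vertex $w'$ of $\pi$. By (F2a), our set shows $w'\dashrightarrow w$. Starting with $w=Y$ and repeating, we reach a child $c$ of $v$.

Suppose instead that $v$ has no compelled child in $\mathbf A$. Let $\mathbf C$ be the part of its component lying in $\mathbf A$. Reorienting $\mathbf C$ along any perfect order gives an equivalent DAG in which $\mathbf A$ is still ancestral. Hence $Y\notin\mathbf C$, since otherwise putting $Y$ first would shrink $an(Y)$.

In this case $\mathbf N$ consists of the neighbors of $v$ in $\mathbf C$ and its compelled parents. Take a minimal separator $\mathbf N'\subseteq\mathbf N$ of $v$ and $Y$. Let $\mathbf F$ be the set of vertices connected to $v$ within $\mathbf C\setminus\mathbf N'$. No vertex of $\mathbf F$ has a compelled child in $\mathbf A$, since that would give a path from $v$ to $Y$ in $\mathbf A$ avoiding $\mathbf N'$.

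If $\mathbf N'\cap\mathbf C$ were a clique, then $\mathbf C$ would have a perfect order ending with $\mathbf F$, constructed as in Lemma 3.5. This would make $\mathbf A\setminus\mathbf F$ ancestral, contradicting minimality. So $\mathbf N'\cap\mathbf C$ contains non-adjacent vertices $a,b$. At cost $O(D)$, Lemma 3.4(a) and (F2a) give
$$v\dashrightarrow\{a,b\},\qquad a\dashrightarrow\{v,Y\},\qquad b\dashrightarrow\{v,Y\}.$$
Hence $v\dashrightarrow Y$, and we take $c=v$.

Finally, apply Step 1 to $c$, using $\delta(c)\le\delta(v)+1$. ■

**Theorem 3.7** *For fixed $d$, every $(X,Y)\in An_{\mathcal P}$ costs at most $(2d+o(1))\ell(n)$. If every vertex has at most $\Delta\ge d$ neighbors, the cost is $O(d^2\Delta)$, independently of $n$.*

**Proof** Apply Lemma 3.5, and then Lemma 3.6 at most twice with $D=\lceil\log n/(\log\log n)^2\rceil$. For the second claim take $D=2\Delta$, so that Step 2 gives $\delta(v)=1$. ■

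### 3.3 Positive relationships: the lower bound

Our examples are DAGs on an interval of integers that contain every edge $i\to i+1$. The last vertex is $Y$. Ancestry is a total order, so every $\mathcal M_{\mathbf S}$ is a DAG.

Such a graph has a positive relationship whenever some $a\notin pa(Y)$ is the tail of a compelled edge. Take a shortest directed path from $a$ to $Y$ that begins with a compelled edge, and let $X$ be its second vertex. The path is chordless, so by Lemma 3.4(b), $X$ is anchored and $(X,Y)\in An_{\mathcal P}$. We call this a relationship **started by** $a$.

Fix $\mathbf S$ and a vertex $r\notin\mathbf S$. A path is **hidden** if its interior avoids $\mathbf S$. Let $\mathcal G_B$ be the moral graph of $an(B)$. For $B>r$, a vertex $v\le B$ is **exposed at** $B$ if a hidden path in $\mathcal G_B$ joins it to $r$, and **sheltered at** $B$ otherwise. Exposure persists as $B$ increases. The interior vertices of a hidden path with a sheltered end are sheltered.

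**Lemma 3.8** *Let $X\in\mathbf K\subseteq\mathbf S\setminus\{Y\}$. Suppose that every edge $Z\to B$ of $\mathcal M_{\mathbf S}$ leaving $\mathbf K$ has $B>r$, and that $B$ and all parents of $Z$ in $\mathcal M_{\mathbf S}$ are exposed at $B$. Then $\mathbf S$ does not show $X\dashrightarrow Y$.*

**Proof** Let $B\in\mathbf S$ be exposed at $B$. We claim that its parents in $\mathcal M_{\mathbf S}$ are exactly the earlier members of $\mathbf S$ exposed at $B$. Each of these is a parent by (F1). Conversely, the neighbors of $B$ in $\mathcal G_B$ form a clique, and one of them is exposed and outside $\mathbf S$. So a hidden path to $B$ can be diverted to $r$.

The claim gives both conditions of Lemma 3.1 for $\mathcal M_{\mathbf S}$. ■

**Theorem 3.9** *For fixed $d\ge2$, there are DAGs on $n$ variables, of in-degree at most $d$, with a positive relationship of cost at least $(d-o(1))\ell(n)$.*

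**Proof** Let $n$ be large, $D=\lceil\log n\rceil$, and $L=\lfloor\log(n-1)/\log D\rfloor$. The vertices are $0,\dots,Y$, where $Y=D^L$. The parents of $i$ are the non-negative integers among $i-1,\dots,i-d+1$ and, if $i\ge D$, the vertex
$$f(i)=D\lfloor i/D^2\rfloor+(i\bmod D).$$
Thus the blocks $[uD,uD+D)$ form a tree, and $f$ maps block $u\ge1$ onto block $\lfloor u/D\rfloor$.

The collider $D\to D^2\leftarrow D^2-1$ is unshielded. Let $(X,Y)$ be a relationship started by $D$, and note that $X<D^3$. Suppose $\mathbf S$ shows it and $|\mathbf S|\le D-2$. We prove $|\mathbf S|\ge d(L-7)$, which suffices because $D-2>dL$ for large $n$.

*Sheltered vertices.* Choose $r<D$ whose residue class modulo $D$ misses $\mathbf S$. Call the vertices of this class **posts**, and the intervals strictly between consecutive posts **cells**, allowing partial cells at the two ends. Posts are exposed, by iterating $f$. We need three observations.

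(i) If $c$ is sheltered at $B$, then $B<Dc+D^2$. Indeed, $c$ has children in at least $D-1$ blocks lying below $Dc+D^2$. One of these blocks misses $\mathbf S$, and it is connected and contains a post.

(ii) If $c>r$ is sheltered at $B$, its cell contains $d-1$ consecutive members of $\mathbf S$ to the left of $c$. Otherwise, steps shorter than $d$ would give a hidden path to the previous post. The same holds on the right if the next post is at most $B$.

(iii) Every moral edge with ends $x<y$ satisfies $y-x<d$ or $|y-Dx|<2D^2$. In both cases $y<Dx+2D^2$.

*A chain of marked edges.* Mark an edge $Z\to B$ of $\mathcal M_{\mathbf S}$ with $B\ge D^3$ if $B$, or some parent of $Z$ in $\mathcal M_{\mathbf S}$, is sheltered at $B$. Let $\mathbf K$ consist of $\mathbf S\cap[0,D^3)$ and everything reachable from it along marked edges. By Lemma 3.8, $Y\in\mathbf K$. So there is a chain of marked edges through vertices $Z_0<D^3\le Z_1<\cdots<Z_m=Y$.

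Give an edge $Z\to B$ of the chain weight 0 if $B\le Z+3D^2$. Every other edge joins different cells and has one of two types.

*Type I: $B$ is sheltered at $B$.* Let $c$ be the second vertex of a hidden path from $Z$ to $B$ in $\mathcal G_B$. It is sheltered, so $B<Dc+D^2$ by (i). Also $c<DZ+2D^2$ by (iii).

If the cell of $c$ lies strictly between those of $Z$ and $B$, give the edge weight 2. Then $B<D^2Z+3D^3$. Otherwise $c<Z+D$ or $B<c+D$. Then $B<DZ+3D^2$, and we give weight 1.

By (ii), the cell of $B$ contains at least $d$ members of $\mathbf S$. For weight 2, the cell of $c$ contains at least $2d-2\ge d$.

*Type II: $B$ is exposed at $B$, but a parent $A$ of $Z$ is sheltered at $B$.* By (i), $B<DZ+D^2$. Give the edge weight 1.

Take a hidden path from $A$ to $Z$ in $\mathcal G_Z$. All its vertices other than $Z$ are sheltered at $B$. An edge $x<y$ on it with $y-x\ge d$ would give $B<Dx+D^2<Z+3D^2$, which is excluded. So all its edges are shorter than $d$. The path cannot cross a post, since the lower end of a crossing edge would be adjacent to that post. Hence $A$ lies in the cell of $Z$. If $Z\ge D^3$, then by (ii) this cell contains at least $2d-1$ members of $\mathbf S$.

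*Counting.* These bounds give $Z_1<D^6$. Discard the first edge, and let $k$ be the total weight of the others. Each of them, if it has weight $w$, satisfies $B\le D^wZ(1+3/D)$. There are fewer than $D$ edges, so $D^L\le e^3D^{6+k}$. Thus $k\ge L-7$.

Charge a type I edge $d$ units to the cell of $B$, and another $d$ units to the cell of $c$ if its weight is 2. Charge a type II edge one unit to the cell of $B$ and $d-1$ units to the cell of $Z$. The total charge is $dk$.

A cell skipped by the chain is charged by at most one edge. Any other cell is entered at most once and left at most once. If it is left by a type II edge, its charge is at most $2d-1$. Otherwise only the entering edge charges it. In every case the charge is at most the number of members of $\mathbf S$ in the cell. Therefore $|\mathbf S|\ge dk\ge d(L-7)$. ■

In this example $X$ is anchored. Together with Lemma 3.6, this shows that the worst-case cost for an anchored cause is $(d+o(1))\ell(n)$.

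## 4 RANKING CAUSAL RELATIONSHIPS BY RANDOM MARGINALS

Cost concerns the best marginal for a relationship, whereas the ranking in [13] samples marginals at random. We now examine how low that ranking can place a correct relationship in the absence of statistical errors.

### 4.1 Related Work

Earlier work on subsets of variables has two main aims: checking the output of an algorithm, and drawing conclusions from local information.

For the first aim, [13] measures agreement between marginal PAGs, and Faller et al. [5] use disagreement between marginals to falsify the output of a discovery algorithm.

For the second, Y-structures [9] establish certain causal relationships from four variables. Claassen and Heskes [4] derive all marks of a PAG from minimal independencies, through recursive derivations. Theorem 3.2 shows that, in our setting, the recursion for an arrowhead can be confined to boundedly many variables. Independence patterns that reveal non-ancestry are also used in [2, 14]. Kocaoglu [7] bounds the size of each conditioning set, but combines tests over all variables. Closest to our question, Mayo-Wilson [10] shows that some causal facts learnable from one large study cannot be learned by combining smaller ones. We know of no earlier bounds, in terms of in-degree, on the size of a single marginal that retains an arbitrary relationship.

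### 4.2 Worst-case scores

Let $\mathbf S$ contain $X$ and $Y$, and each other variable independently with probability $p$. The **score** of a relationship is the probability that $\mathbf S$ shows it. This is the analogue, for independent sampling, of the frequency that [13] computes over marginals of a fixed size.

**Theorem 4.1** *Fix $0<p<1$ and $d\ge2$, and consider DAGs on $n\ge2d+4$ variables of in-degree at most $d$. The smallest score of a negative relationship is $p^{2d+2}$. If $d\ge3$, the smallest score of a positive relationship is $e^{-\Theta(\ell(n))}$.*

**Proof** A relationship of cost $w$ has score at least $p^{w-2}$. Theorem 3.2 and the example of Proposition 3.3 give the first claim. Theorem 3.7 gives the lower bound in the second.

For the upper bound, put $D=4+\lceil2\log n/\log(1/p)\rceil$ and $L=\lfloor\log n/\log D\rfloor$, so $L\sim\ell(n)$. The vertices are $1,\dots,D^L-1$, and level $j$ is $[D^j,D^{j+1})$. Include all edges $i-1\to i$. Give each $i$ in level $j\ge1$ the further parents $\lfloor i/D\rfloor$ and $h_j=D^j-1$.

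The collider $2\to2D\leftarrow2D-1$ is unshielded. Let $(X,Y)$ be a relationship started by 2, so $X$ is in level 0 or 1. Consider two events.

1. Every vertex before the last level has a child outside $\mathbf S$ in the next level. This fails with probability at most $np^{D-2}\le1/n$.
2. For some $3\le j\le L-2$, both $h_j$ and $h_{j+1}$ lie outside $\mathbf S$. Using disjoint pairs, this fails with probability at most $(1-(1-p)^2)^{\lfloor(L-3)/2\rfloor}$.

Suppose both hold. Let $r=h_{j+1}$, the last vertex of level $j$, and let $\mathbf K=\mathbf S\cap[1,r]$. All of level $j$ is adjacent to $h_j$, and every earlier vertex has a hidden path to a vertex of level $j$ outside $\mathbf S$. So all of $\mathbf K$ is exposed at every $B>r$.

Let $Z\to B$ be an edge of $\mathcal M_{\mathbf S}$ leaving $\mathbf K$. A hidden path from $B$ to $Z$ in $\mathcal G_B$ first enters $[1,r]$ from level $j+1$. Every vertex of that level is a child of $r$, so $B$ is exposed too. By Lemma 3.8, $\mathbf S$ does not show $X\dashrightarrow Y$.

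The score is therefore at most the sum of the two failure probabilities, which is $e^{-\Omega(\ell(n))}$. ■

## 5 DISCUSSION

Positive and negative relationships respond differently to marginalization. With bounded in-degree, an identifiable absence of causation can always be established from boundedly many variables. Its presence can require unboundedly many, even with two parents per variable, but never more than $O(\log n/\log\log n)$. With three parents per variable, there are identifiable causes that are lost with probability tending to one when just one percent of the variables is dropped at random. A low frequency across marginals therefore need not indicate a statistical error.

Two questions remain open. First, we have determined the leading constant only for anchored causes. In general a factor of two separates Theorems 3.7 and 3.9, arising from the two branches in Lemma 3.5.

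Second, our upper bounds assume that any variable of the DAG could be measured. Some such assumption is necessary. Replacing each parent set by a hidden binary tree turns the example of Proposition 3.3, for any $d$, into a marginal of a DAG of in-degree two. An extension to permanently hidden variables therefore needs a different measure of sparsity.

## References

[1] S. A. Andersson, D. Madigan, and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25(2):505–541, 1997.

[2] W. Chen, M. Drton, and A. Shojaie. Definite non-ancestral relations and structure learning. arXiv:2105.10350, 2021.

[3] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proceedings of UAI*, 1995.

[4] T. Claassen and T. Heskes. A logical characterization of constraint-based causal discovery. In *Proceedings of UAI*, 2011.

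[5] P. M. Faller, L. C. Vankadara, A. A. Mastakouri, F. Locatello, and D. Janzing. Self-compatibility: Evaluating causal discovery without ground truth. In *Proceedings of AISTATS*, 2024.

[6] Z. Fang, Y. Liu, Z. Geng, S. Zhu, and Y. He. A local method for identifying causal relations under Markov equivalence. *Artificial Intelligence*, 305:103669, 2022.

[7] M. Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. In *Advances in Neural Information Processing Systems*, 2023.

[8] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[9] S. Mani, P. Spirtes, and G. F. Cooper. A theoretical study of Y structures for causal discovery. In *Proceedings of UAI*, 2006.

[10] C. Mayo-Wilson. The limits of piecemeal causal inference. *British Journal for the Philosophy of Science*, 65(2):213–249, 2014.

[11] J. M. Mooij and T. Claassen. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. In *Proceedings of UAI*, 2020.

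[12] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030, 2002.

[13] A. Roumpelaki, G. Borboudakis, S. Triantafillou, and I. Tsamardinos. Marginal causal consistency in constraint-based causal learning. In *UAI Workshop on Causation: Foundation to Application*, 2016.

[14] K. Shiragur, J. Zhang, and C. Uhler. Causal discovery with fewer conditional independence tests. In *Proceedings of ICML*, 2024.

[15] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172(16–17):1873–1896, 2008.

[16] J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *Proceedings of UAI*, 2005.
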